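\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newdefinition{rmk}{Remark}
\newdefinition{definition}{Definition}
\newdefinition{property}{Property}
\newdefinition{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A short proof and a closed form for the Li--Li $C$-eigenvalue interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Li proved that the $C$-eigenvalues of a real $n$-dimensional piezoelectric-type tensor lie in $[-\rho_{\min},\rho_{\min}]$, where $\rho_{\min}$ is the least of $2^n$ bounds, one for each subset of the index set. We prove this with one application of the Cauchy--Schwarz inequality and one completion of a square. The argument also evaluates the minimum: $\rho_{\min}=\sqrt{c\min\{r,c\}}$, where $r$ and $c$ are the largest absolute slice sums for the first and the third index. In particular, the empty set or the whole index set is always an optimal subset. Some numerical examples illustrate the formula.
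\end{abstract}

\end{frontmatter}

\section{Introduction}

The coupling between stress and electric polarization in a crystal is described by a third-order tensor with one index symmetry. Chen, J\'akli and Qi \cite{Ch} studied such tensors in every dimension and defined eigenvalues for them. Throughout, $N:=\{1,\ldots,n\}$, and indices run over $N$ unless another range is shown.

\begin{definition}\cite[Definition 2.1]{Ch}
A tensor $\mathcal{A}=(a_{ijk})\in\mathbb{R}^{n\times n\times n}$ is of \emph{piezoelectric type} when $a_{ijk}=a_{ikj}$ for all $i,j,k$.
\end{definition}

\begin{definition}\cite[Definition 2.2]{Ch}
A real number $\lambda$ is a \emph{$C$-eigenvalue} of a piezoelectric-type tensor $\mathcal{A}$ when there are $x,y\in\mathbb{R}^n$ with $x^Tx=y^Ty=1$ such that
\begin{equation}\label{eig}
\sum_{j,k}a_{ijk}y_jy_k=\lambda x_i\quad(i\in N),\qquad
\sum_{i,j}a_{ijk}x_iy_j=\lambda y_k\quad(k\in N).
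\end{equation}
The vectors $x$ and $y$ are its left and right $C$-eigenvectors.
\end{definition}

Multiplying the first system in (\ref{eig}) by $x_i$ and summing over $i$ gives the only consequence of these equations that our proofs use.

\begin{property}\label{form}\cite[Theorem 2.3(b)]{Ch}
For $\lambda,x,y$ as above, $\lambda=\sum_{i,j,k}a_{ijk}x_iy_jy_k$.
\end{property}

A largest $C$-eigenvalue $\lambda^*$ always exists, and for a crystal it gives the highest piezoelectric coupling constant \cite{Ch}. To estimate it, Li and Li \cite{LL} found a bound $|\lambda|\le\rho$ and then, as their main theorem, a bound $|\lambda|\le\rho_S$ for each $S\subseteq N$. Their proof selects a largest coordinate of $x$ and one of $y$, and estimates one equation from each system in (\ref{eig}). It then splits one estimate according to $S$, multiplies the two, cancels the selected coordinates and solves a quadratic inequality. Further inclusion sets were given in \cite{CCW,WCW,XL}. Bounds by the norm of a matrix unfolding of $\mathcal{A}$ appear in \cite[Theorem 5.1]{Ch} and \cite{LYL}.

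This note gives a shorter route to the theorem of Li and Li. We bound $|\lambda|$ by one number $\sigma$ that does not involve $S$, and check in one line that $\sigma\le\rho_S$ for every $S$. No coordinates of the eigenvectors are selected, and the second system in (\ref{eig}) is not needed. Theorems 1--3 of \cite{LL} all follow, together with the identity $\min_S\rho_S=\sigma$.

The first step is Schur's classical Cauchy--Schwarz argument, which bounds the norm of a matrix by its absolute row and column sums (\cite{Sc}; see also \cite{Ni}). We apply it to the unfolding used by Liu, Yin and Li \cite{LYL}; see Remark \ref{credit}. Our contribution is the observation that this argument yields every $\rho_S$, and the resulting closed form. We have not seen either stated before, although we could not consult the full texts of \cite{CCW,WCW,XL,LYL} or the journal version of \cite{LL}.

\section{Main results}

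For a piezoelectric-type tensor $\mathcal{A}$, the absolute slice sums of \cite{LL} are
\[
R_i^{(1)}:=\sum_{l,k}|a_{ilk}|,\qquad R_j^{(3)}:=\sum_{l,k}|a_{lkj}|.
\]
Put
\[
r:=\max_i R_i^{(1)},\qquad c:=\max_j R_j^{(3)},\qquad m:=\min\{r,c\},\qquad \sigma:=\sqrt{mc}.
\]

\begin{thm}\label{T1}
Every $C$-eigenvalue $\lambda$ of a piezoelectric-type tensor $\mathcal{A}\in\mathbb{R}^{n\times n\times n}$ satisfies $\lambda\in[-\sigma,\sigma]$.
\end{thm}

\begin{proof}
By Property \ref{form} and the Cauchy--Schwarz inequality with weights $|a_{ijk}|$,
\begin{equation}\label{CS}
\lambda^2\le\Big(\sum_{i,j}x_i^2y_j^2\sum_k|a_{ijk}|\Big)\Big(\sum_k y_k^2\,R_k^{(3)}\Big).
\end{equation}
Since $x$ and $y$ are unit vectors, both factors are weighted averages. The second is at most $c$. The first is at most $m$, because $\sum_k|a_{ijk}|=\sum_k|a_{ikj}|$ is part of both $R_i^{(1)}$ and $R_j^{(3)}$. Hence $\lambda^2\le mc$.
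\end{proof}

The first bound of Li and Li \cite[Theorem 1]{LL} is immediate, since $m\le r$.

\begin{corollary}\label{C1}
Every $C$-eigenvalue of a piezoelectric-type tensor lies in $[-\rho,\rho]$, where $\rho:=\max_{i,j}\big(R_i^{(1)}R_j^{(3)}\big)^{1/2}=\sqrt{rc}$.
\end{corollary}

We turn to their main theorem \cite[Theorem 2]{LL}. For $S\subseteq N$, let $\Delta_S$ consist of the pairs $(l,k)$ with $l\in S$ or $k\in S$, and let $\overline{\Delta}_S$ be its complement in $N\times N$. Write
\[
R_j^{\Delta_S,(3)}:=\sum_{(l,k)\in\Delta_S}|a_{lkj}|,\qquad
R_j^{\overline{\Delta}_S,(3)}:=\sum_{(l,k)\in\overline{\Delta}_S}|a_{lkj}|,
\]
with empty sums equal to zero, and define
\begin{equation}\label{rhoS}
\rho_S:=\max_{i,j}\frac12\left(R_j^{\Delta_S,(3)}+\sqrt{\big(R_j^{\Delta_S,(3)}\big)^2+4R_i^{(1)}R_j^{\overline{\Delta}_S,(3)}}\right)
\end{equation}
and $\rho_{\min}:=\min_{S\subseteq N}\rho_S$.

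\begin{thm}\label{T2}
For every piezoelectric-type tensor $\mathcal{A}\in\mathbb{R}^{n\times n\times n}$ and every $S\subseteq N$, we have $\sigma\le\rho_S$. Consequently, each $C$-eigenvalue $\lambda$ of $\mathcal{A}$ satisfies
\[
\lambda\in[-\rho_{\min},\rho_{\min}]\subseteq[-\rho_S,\rho_S].
\]
\end{thm}

\begin{proof}
Take $j$ with $R_j^{(3)}=c$, and let $u:=R_j^{\Delta_S,(3)}$ and $v:=R_j^{\overline{\Delta}_S,(3)}$. Then $u,v\ge0$ and $u+v=c$. As $m\le\sigma$ and $m\le r$,
\[
\sigma^2=mu+mv\le\sigma u+rv,\qquad\text{that is,}\qquad(2\sigma-u)^2\le u^2+4rv.
\]
Thus $\sigma\le\frac12\big(u+\sqrt{u^2+4rv}\big)$, and the right side is one of the terms in the maximum (\ref{rhoS}). So $\sigma\le\rho_S$ for all $S$, and Theorem \ref{T1} gives $|\lambda|\le\sigma\le\rho_{\min}$.
\end{proof}

This completes the proof of the main theorem. The comparison of the two intervals \cite[Theorem 3]{LL} can now be made exact.

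\begin{thm}\label{T3}
For every piezoelectric-type tensor $\mathcal{A}\in\mathbb{R}^{n\times n\times n}$,
\[
\rho_{\min}=\sigma=\min\{\rho,\,c\}.
\]
The minimum over $S$ is attained at $S=\emptyset$ if $r\le c$, and at $S=N$ if $r\ge c$. In particular, $[-\rho_{\min},\rho_{\min}]\subseteq[-\rho,\rho]$.
\end{thm}

\begin{proof}
By (\ref{rhoS}), $\rho_\emptyset=\sqrt{rc}=\rho$ and $\rho_N=c$. The smaller of these is $\sqrt{mc}=\sigma$, and by Theorem \ref{T2} no $\rho_S$ lies below $\sigma$.
\end{proof}

\begin{rmk}
The definition of $\rho_{\min}$ calls for $2^n$ subsets. By Theorem \ref{T3}, one pass through the $n^3$ entries suffices, and $\rho_{\min}$ costs no more to compute than $\rho$.
\end{rmk}

The first factor in (\ref{CS}) is at most $f:=\max_{i,j}\sum_k|a_{ijk}|$, and the proof of Theorem \ref{T1} showed that $f\le m$. Keeping $f$ in place of $m$ gives a further bound.

\begin{corollary}\label{C2}
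Let $\mathcal{A}$ be a piezoelectric-type tensor and $\tau:=\sqrt{fc}$. Every $C$-eigenvalue $\lambda$ of $\mathcal{A}$, and in particular $\lambda^*$, satisfies $|\lambda|\le\tau\le\rho_{\min}$.
\end{corollary}

\begin{rmk}\label{credit}
Let $B=(A_1,\ldots,A_n)$ be the $n\times n^2$ matrix whose blocks are the slices $A_i=(a_{ijk})_{j,k}$. Its largest absolute row sum is $c$ and its largest absolute column sum is $f$, so Schur's inequality reads $\|B\|_2\le\tau$. Liu, Yin and Li proved that $\lambda^*\le\|B\|_2$ (\cite[Theorem 2.4]{LYL}, as quoted in \cite{LLS}). The bound $\lambda^*\le\tau$ therefore also follows from those two results, and it does not improve on $\|B\|_2$. Inequality (\ref{CS}) reaches it directly, without using either.
\end{rmk}

\section{Numerical examples}

We evaluate the bounds for four of the crystals treated in \cite{Ch,LL}. Here $n=3$, and every entry not determined by the list and the rule $a_{ijk}=a_{ikj}$ is zero.

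(I) VFeSb: $a_{123}=a_{213}=a_{312}=-3.68180677$.

(II) SiO$_2$: $a_{111}=-a_{122}=-a_{212}=-0.13685$ and $a_{123}=-a_{213}=-0.009715$.

(III) NaBiS$_2$: $a_{113}=-8.90808$, $a_{223}=-0.00842$, $a_{311}=-7.11526$, $a_{322}=-0.6222$ and $a_{333}=-7.93831$.

(IV) BaNiO$_3$: $a_{113}=a_{223}=0.038385$, $a_{311}=a_{322}=6.89822$ and $a_{333}=27.4628$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}\hline
 & VFeSb & SiO$_2$ & NaBiS$_2$ & BaNiO$_3$\\\hline
$r$ & 7.3636 & 0.2931 & 17.8162 & 41.2592\\
$c$ & 7.3636 & 0.2834 & 16.8548 & 27.5396\\
$f$ & 3.6818 & 0.1466 & 8.9081 & 27.4628\\\hline
$\rho$ & 7.3636 & 0.2882 & 17.3288 & 33.7085\\
$\rho_{\min}$ & 7.3636 & 0.2834 & 16.8548 & 27.5396\\
$\tau$ & 5.2069 & 0.2038 & 12.2533 & 27.5012\\\hline
$\lambda^*$ & 4.2514 & 0.1375 & 11.6674 & 27.4628\\\hline
\end{tabular}
\caption{The bounds, rounded to four decimals. The values of $\lambda^*$ come from \cite{Ch}.}
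\end{table}

In all four cases $r\ge c$, so $\rho_{\min}=c$. For (I)--(III), our values of $\rho$ and $\rho_{\min}$ agree with Table 1 of the arXiv version of \cite{LL}. For (IV), that table lists $38.8162$ and $35.3787$. These are valid upper bounds, but they exceed what the definitions give for the stated entries.

Two families in dimension $n\ge2$ complete the picture.

(V) Let $a_{i11}=1$ for all $i$, with all other entries zero. Then $r=1<c=n$, and $\rho_{\min}=\rho=\sqrt n$. This value is a $C$-eigenvalue, with $x=n^{-1/2}(1,\ldots,1)^T$ and $y=(1,0,\ldots,0)^T$.

(VI) Let every entry be $1$. Then $r=c=n^2$ and $f=n$, so $\rho_{\min}=n^2$ and $\tau=n^{3/2}$. Here $\tau$ is a $C$-eigenvalue, with $x=y=n^{-1/2}(1,\ldots,1)^T$. Thus Corollary \ref{C2} can be exact while $\rho_{\min}$ is too large by a factor of $\sqrt n$.

\end{document}
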